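# D+1 Particles Suffice for Every Log-Concave Target: Evidence and Covariance Guarantees for Gaussian Particle Flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian Particle Flow recovers a $D$-dimensional Gaussian target exactly from $D+1$ particles. We show that the same number of particles handles every log-concave target, provided the update matrix is kept triangular. The flow then solves a convex program. With high probability, its value is within $O(D)$ of the log-evidence, and its covariance is correct up to a constant factor in most directions. The constants are universal: no smoothness, curvature or conditioning is assumed. The exact variational Gaussian approximation satisfies no such bound. For the original flow, we determine the worst-case error of the optimal empirical free energy, up to a constant factor, for every number of particles $N>D$. It is $O(D)$ exactly when $N/D$ stays away from both $1$ and $\infty$. For $N\ge 2D$, we also prove that the particles give a lower bound on the log-evidence, up to $O(D^2N^{-1}\log(eN/D))$, along their whole trajectory.

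**Keywords:** variational inference; Gaussian; particle flow; log-concave; model evidence

## 1. Introduction

Gaussian approximations of a posterior serve two purposes. Their covariance quantifies uncertainty, and their free energy replaces the evidence in model comparison. Both uses are justified when the posterior is nearly Gaussian. Both can fail when it has steep walls or hard constraints, even if it is log-concave.

Galy-Fajou, Perrone and Opper [1] proposed *Gaussian Particle Flow* **(GPF)**, which moves $N$ particles by a common affine map so as to decrease an empirical free energy. They proved that $D+1$ particles are exact for Gaussian targets. They also suggested using the empirical free energy to bound the log-evidence, and left non-Gaussian guarantees open. What do so few particles compute when the target is far from Gaussian, and can their free energy be trusted?

One could try to answer this by comparing the particles with their large-$N$ limit, the *Variational Gaussian Approximation* **(VGA)**. That comparison cannot give a uniform result, because the error of the VGA is itself unbounded over log-concave targets. We compare the particles with the target directly, and obtain two main results.

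- With a triangular update matrix, $D+1$ particles estimate the log-evidence of **every** log-concave target to $O(1)$ nats per dimension. They estimate its covariance with corresponding accuracy (Theorem 2).
- For the original GPF, the optimal empirical free energy has worst-case error of exact order
$$D\Big(1+\log\frac{N}{N-D}+\log\log\frac{eN}{D}\Big)$$
(Theorems 4 and 5).

In the worst case, a small ensemble is therefore more accurate than exact Gaussian expectations.

## 2. Related Work

A *potential* is a lower semicontinuous convex function $\varphi:\mathbb R^D\to(-\infty,\infty]$ with $0<Z=\int e^{-\varphi}<\infty$. The target is $p=e^{-\varphi}/Z$, and $Z$ is the evidence. We write $\Sigma$ for the covariance of $p$, $\varphi_0$ for $\min\varphi$, and $\varphi^*$ for the Legendre transform. The letters $K$ and $c$ denote positive universal constants that may change from line to line.

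### 2.1. The Variational Gaussian Approximation

The VGA [2] is defined by the problem
$$\mathrm{ELBO}=\sup_{m,C}\Big\{\tfrac12\log\det(2\pi eC)-\mathbb E_{\mathcal N(m,C)}[\varphi]\Big\}\le\log Z. \tag{1}$$
For log-concave targets it is concave in the Cholesky factor of $C$ [3]. Recent convergence and complexity results [4–6] assume two-sided curvature bounds and measure the distance to the optimum of (1). That optimum can be far from $\log Z$. It equals $-\infty$ for the uniform law on a cube, and is arbitrarily low for smooth approximations of that law.

### 2.2. Particle-Based and Fixed-Sample Inference

GPF is Stein variational gradient descent with a centered linear kernel. Liu et al. [7] proved mean-field convergence of such dynamics for strongly log-concave targets, and finite-particle results for Gaussian targets. Further comparisons with the mean-field limit, uniform in time, appear in [8].

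Optimizing (1) with frozen samples is studied in [9,10]. Giordano et al. [9] show that the full-rank objective degenerates with fewer samples than dimensions. Our triangular program is a whitened version of this fixed-sample objective, and we claim no novelty for the program itself. To our knowledge, no accuracy guarantee over all log-concave targets was known for it or for GPF.

### 2.3. Related Approaches

Estimating the volume of a convex body within a factor $K^D$ is closely tied to Milman's $M$-ellipsoid. Dadush and Vempala [11] use a convex program similar to (1), which loses a factor $O(\log D)^D$. They later removed this loss by iterating such programs on modified bodies. Barvinok and Rudelson [12] estimate volumes of polyhedra by one convex program, within a factor exponential in the codimension.

In the oracle model, no deterministic polynomial-time method achieves a factor $K^D$ [13], while Markov chain methods achieve any relative accuracy [14]. We show that a single convex program, built from one random simplex, achieves $K^D$ for every body without sampling from it.

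## 3. Triangular Particle Flow

### 3.1. Particle Dynamics

Let $N\ge D+1$ and $\ell=\log(eN/D)$. For a configuration $X=(x_1,\dots,x_N)\in\mathbb R^{D\times N}$, put
$$m(X)=\frac1N\sum_i x_i,\qquad C(X)=\frac1N\sum_i(x_i-m)(x_i-m)^\top,\qquad \bar\varphi(X)=\frac1N\sum_i\varphi(x_i),$$
$$\mathcal L(X)=\tfrac12\log\det\big(2\pi e\,C(X)\big)-\bar\varphi(X). \tag{2}$$
Up to its sign and an additive constant, $\mathcal L$ is the empirical free energy of [1]. For smooth $\varphi$, let
$$g_i=\nabla\varphi(x_i),\qquad \bar g=\frac1N\sum_ig_i,\qquad A=I-\frac1N\sum_ig_i(x_i-m)^\top .$$
GPF is the flow $\dot x_i=-\bar g+A(x_i-m)$. We define *Triangular Particle Flow* **(TPF)** by
$$\dot x_i=-\bar g+\operatorname{tril}(A)(x_i-m), \tag{3}$$
where $\operatorname{tril}$ sets the entries above the diagonal to zero.

The initial particles are independent draws from any nondegenerate Gaussian. They are the only source of randomness, and the target is fixed before they are drawn. Center them and whiten them by the Cholesky factor of their empirical covariance. This gives a matrix $\Xi=(\xi_1,\dots,\xi_N)$ with
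$$\Xi\mathbf 1=0,\qquad \Xi\,\Xi^\top=NI .$$
This whitening is the Gram–Schmidt process applied to the rows. Hence the rows of $\Xi/\sqrt N$ form a uniformly random orthonormal frame in $\mathbf 1^\perp\subset\mathbb R^N$. GPF and TPF evolve, respectively, in
$$\mathcal A=\{m\mathbf 1^\top+\Gamma\Xi:\ m\in\mathbb R^D,\ \Gamma\in\mathbb R^{D\times D}\},$$
$$\mathcal T=\{m\mathbf 1^\top+L\Xi:\ m\in\mathbb R^D,\ L\text{ lower triangular},\ L_{jj}>0\}.$$
We write $\mathcal L_{\mathcal A}$ and $\mathcal L_{\mathcal T}$ for the maxima of $\mathcal L$ over these sets. Both are finite and attained (Appendix A).

### 3.2. Algorithm and Properties

On $\mathcal T$ the objective is concave in $(m,L)$:
$$\mathcal L=\frac D2\log(2\pi e)+\sum_j\log L_{jj}-\frac1N\sum_i\varphi(m+L\xi_i). \tag{4}$$
The algorithm draws the particles once, maximizes (4), and returns $m$, $C$ and $\mathcal L$. Any convex solver may be used, which also covers nonsmooth and constrained targets. For smooth targets the flow itself suffices.

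**Theorem 1.** *Let $\varphi$ be a finite $C^2$ potential. Then TPF exists for all time and stays in $\mathcal T$. Its fixed points in $\mathcal T$ are exactly the maximizers of (4), and*
$$\mathcal L_{\mathcal T}-\mathcal L(X^t)\le R^2/t,$$
*where $R<\infty$ depends on $\varphi$ and $X^0$. For a Gaussian target, the mean and covariance converge to the exact ones, and $\mathcal L_{\mathcal T}=\log Z$.*

**Proof.** See Appendix B. □

### 3.3. Fixed Points for Log-Concave Targets

Let $\lambda_1(X)\ge\dots\ge\lambda_D(X)$ be the eigenvalues of $\Sigma^{-1}C(X)$. They all equal one when the covariance is exact. The following is our main result.

**Theorem 2.** *Let $\varphi$ be any potential and $N\ge D+1$. With probability at least $1-6e^{-N}$, every $X\in\mathcal T$ with $\mathcal L(X)\ge\mathcal L_{\mathcal T}-D$ satisfies*
$$|\mathcal L(X)-\log Z|\le KD\ell,\qquad \frac1D\sum_{k=1}^D|\log\lambda_k(X)|\le K\ell,\qquad \lambda_k(X)\le K\Big(\frac Nk\Big)^6\ \text{ for all }k .$$
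*In particular, for $N=D+1$ the first two bounds are $KD$ and $K$.*

**Proof.** See Appendices C and D. □

With $D+1$ particles, all but a fraction $\delta$ of the eigenvalues therefore lie in $[e^{-K/\delta},e^{K/\delta}]$.

The proof rests on a duality. At a fixed point, the gradients $g_i$ form a second particle cloud, which we compare with the dual target $e^{-\varphi^*}$. Triangularity forces most rows of each cloud to be orthogonal to a random subspace. This prevents either cloud from being much wider than its own target.

The covariance determinants of the two clouds have product at least one. By the Santaló inequality and the slicing theorem, those of the two targets have product at most $K^D$. So neither cloud can be much narrower than its target either.

The bias is smaller when the target is close to Gaussian. Define the dual counterpart of (1),
$$\mathrm U=\inf_{Q\succ0}\Big\{\mathbb E_{\mathcal N(0,Q)}[\varphi^*]-\tfrac12\log\det Q+\tfrac D2\log\tfrac{2\pi}{e}\Big\}.$$
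The bound $\log Z\le\mathrm U$ is a form of Talagrand's transport inequality.

**Theorem 3.** *For $N=D+1$ and any potential, both $\log Z$ and $\mathbb E[\mathcal L_{\mathcal T}]$ lie in $[\mathrm{ELBO}-\frac12,\ \mathrm U+\frac12]$. If $q=\mathcal N(m,C)$ and $\varphi$ is $C^2$ with $\nabla^2\varphi\succeq\alpha C^{-1}$ for some $\alpha>0$, then*
$$\mathrm U-\mathrm{ELBO}\le\frac1{2\alpha}\,\mathbb E_q\big|C^{1/2}\nabla\log(q/p)\big|^2 .$$

**Proof.** See Appendix E. □

### 3.4. Comparison with GPF

GPF has about twice as many free parameters as TPF, and it can use them to overfit. The next theorem bounds the effect for every $N$.

**Theorem 4.** *Let $\varphi$ be any potential and $N\ge D+1$. With probability at least $1-e^{-D}$,*
$$-KD(1+\log\ell)\ \le\ \mathcal L_{\mathcal A}-\log Z\ \le\ KD\,\ell\,\log\frac{N}{N-D}.$$

**Proof.** See Appendix F. □

For $N\ge2D$, the upper bound gives
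$$\log Z\ \ge\ \mathcal L(X)-K\,\frac{D^2}{N}\log\frac{eN}D\qquad\text{for all }X\in\mathcal A. \tag{5}$$
This justifies, with a correction term, the use of the empirical free energy proposed in [1]. It holds for every iterate, whatever the step sizes, gradient noise or stopping rule, as long as $\mathcal L$ is evaluated exactly.

Theorems 2 and 4 can also be combined. Take $N=2D$ and start GPF from the output of TPF. Since GPF never decreases $\mathcal L$, with high probability $|\mathcal L(X^t)-\log Z|\le KD$ for all later times.

## 4. Extremal Targets

Three product targets show that these bounds have the right order.

**Theorem 5.** *Let $D$ be sufficiently large. For each statement below there is a potential for which it holds with probability at least $1-2e^{-cD}$.*

1. *For any given $N\ge D+1$: $\ |\mathcal L_{\mathcal A}-\log Z|\ge cD\big(1+\log\frac N{N-D}+\log\ell\big)$.*
2. *For any given $D+1\le N\le e^{D/8}$: $\ \mathcal L_{\mathcal A}-\log Z\ge cD^2/N$.*
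3. *For $N=D+1$: $\ \log Z-\mathcal L_{\mathcal T}\ge cD$.*

Since $\ell\log\frac N{N-D}\le K(1+\log\frac N{N-D})$, Part 1 matches Theorem 4. At $N=D+1$ it gives an error of order $D\log D$, so Theorem 2 fails without the triangular restriction. Part 2 shows that the correction in (5) is necessary up to its logarithm.

The rest of this section proves the theorem. Let $E$ be the row space of $\Xi$. Every matrix with rows in $E$ belongs to $\mathcal A$ and has mean zero.

### 4.1. Laplace Target

Let $\varphi(x)=\|x\|_1$, so $Z=2^D$. Put $r=N-D$ and suppose $2r\le N$. Choose $\lfloor N/2r\rfloor$ disjoint blocks of $2r$ particle indices. As $E$ has codimension $r$, each block supports $r$ orthonormal vectors of $E$. This gives at least $N/4$ vectors, which we complete to an orthonormal basis $(b_j)$ of $E$.

Take the configuration with rows $Nb_j/\|b_j\|_1$. It has $\bar\varphi=D$ and $C=\operatorname{diag}(N/\|b_j\|_1^2)$. All diagonal entries are at least $1$, and at least $N/4$ of them are at least $N/2r$. Hence
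$$\mathcal L_{\mathcal A}-\log Z\ge\frac D8\log\frac{N}{2(N-D)}-D. \tag{6}$$

### 4.2. Huber Target

Let $\varphi(x)=\frac12\sum_j\big(x_j^2-(|x_j|-T)_+^2\big)$ with $T=\sqrt D/2$. Then $\log Z\le\frac D2\log 2\pi+De^{-D/8}$.

Every $d$-dimensional subspace of $\mathbb R^N$ contains a unit vector with an entry of size at least $\sqrt{d/N}$, because its orthogonal projector has trace $d$. Choosing such vectors successively gives an orthonormal basis $b_D,\dots,b_1$ of $E$ with $\|b_d\|_\infty\ge\sqrt{d/N}$. The configuration with rows $\sqrt N b_d$ has $C=I$, so
$$\mathcal L_{\mathcal A}-\log Z\ge\frac1{2N}\sum_{d=1}^D(\sqrt d-T)_+^2-De^{-D/8}\ge\frac{cD^2}N-De^{-D/8}.$$
This proves Part 2.

### 4.3. Uniform Target on a Cube

Let $\varphi$ be $0$ on $[-1,1]^D$ and $\infty$ outside. The set $\mathcal A$ consists of the affine images $m+\Gamma z_i$ of independent standard Gaussian points $z_i$. With probability at least $1-2e^{-D}$, two properties hold. The empirical covariance of the $z_i$ has trace at most $6D$. By the Vapnik–Chervonenkis inequality [15], every halfspace of Gaussian measure above $K\sqrt{D/N}$ contains some $z_i$.

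If $N/D$ exceeds a large constant, the points then have width at least $c\sqrt\ell$ in every direction. If their images lie in the cube, each row of $\Gamma$ has norm at most $K/\sqrt\ell$. Hadamard's inequality gives
$$\log Z-\mathcal L_{\mathcal A}\ge\frac D2\log\ell-KD. \tag{7}$$

For Part 1, use (6) when $N/(N-D)$ exceeds a large constant, (7) when $N/D$ does, and Part 2 otherwise.

For Part 3, let the target be uniform on a cube in the first $d=\lfloor\eta D\rfloor$ coordinates and standard Gaussian in the others. By Fischer's determinant inequality, $\mathcal L$ is at most the sum of the objectives of the two blocks. The Gaussian block contributes at most its own log-evidence. On $\mathcal T$, the first block is an affine image of the first $d$ rows of $\Xi$, so (7) applies in dimension $d$. The deficit is at least $\frac d2\log\log(e/\eta)-Kd$, which exceeds $cD$ for a small constant $\eta$. □

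## 5. Discussion

The $D+1$ particles that are exact for Gaussians remain accurate, to a constant per dimension, over the entire log-concave class. Triangular updates keep this small ensemble from overfitting. Its small size in turn keeps it from reacting to the rare, steep regions that ruin the exact VGA.

The results have limits. The constants are not explicit, and an error of order $D$ separates models only when their log-evidences differ on that scale. The constant $R$ in Theorem 1 depends on the target. We have not shown that unrestricted GPF reaches $\mathcal L_{\mathcal A}$ from an arbitrary start.

We also do not treat $N\le D$. Another open question is whether the error in Theorem 2 is $o(D)$ whenever $\mathrm{KL}[p\|q]=o(D)$ for some Gaussian $q$.

## Appendix A. Preliminaries

We use three published facts about potentials.

**(F1)** If $p$ has mean zero, then $\varphi(0)\le\varphi_0+D$ [16]. In that case $\varphi^*$ is a potential, and the functional Santaló inequality [17] gives $Z\int e^{-\varphi^*}\le(2\pi)^D$.

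**(F2)** The slicing theorem of Klartag and Lehec ([18], Equations (5) and (6)), together with (F1), gives
$$\big|\log Z+\varphi_0-\tfrac12\log\det\Sigma\big|\le KD.$$

**(F3)** If $w$ is log-concave with mean zero and covariance $I$, then $\mathbb Ee^{c\langle w,v\rangle}\le2$ for all unit vectors $v$ [19].

We also use the Donsker–Varadhan inequality
$$\mathbb E_\nu f\le\mathrm{KL}[\nu\|\pi]+\log\mathbb E_\pi e^f. \tag{A1}$$

A potential grows at least linearly, and its domain has nonempty interior. Hence $\mathcal L$ is finite somewhere on $\mathcal T$, and its superlevel sets in $\mathcal T$ and $\mathcal A$ are compact. Both maxima are therefore attained.

Call $X$ *moderate for $\varphi$* if $\bar\varphi(X)\le\varphi_0+4D$. By (2) and (F2), every moderate $X$ with nonsingular covariance satisfies
$$\Big|\mathcal L(X)-\log Z-\frac12\sum_k\log\lambda_k(X)\Big|\le KD. \tag{A2}$$

**Lemma A1.** *A configuration in $\mathcal T$ or $\mathcal A$ whose value is within $D$ of the maximum over that set is moderate.*

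**Proof.** Move every particle halfway to a minimizer of $\varphi$. The new configuration lies in the same set. By convexity, its value is at least $\mathcal L(X)-D\log2+\frac12(\bar\varphi(X)-\varphi_0)$. Its value is also at most $\mathcal L(X)+D$. □

## Appendix B. Proof of Theorem 1: Convergence of the Flow

Along a velocity field $\dot x_i=b+M(x_i-m)$, differentiating (2) gives
$$\dot{\mathcal L}=\operatorname{tr}(M^\top A)-\langle b,\bar g\rangle. \tag{A3}$$
Under TPF we have $\dot L=\operatorname{tril}(A)L$ and $\dot{\mathcal L}=\|\operatorname{tril}A\|_F^2+|\bar g|^2$. The trajectory therefore stays in a compact superlevel set in $\mathcal T$ and exists for all time. Every maximizer is a fixed point.

Let $(m_\star,L_\star)$ be a maximizer and $\delta=\mathcal L_{\mathcal T}-\mathcal L$. The direction from $(m,L)$ to the maximizer corresponds to $b=m_\star-m$ and the lower triangular matrix $M=L_\star L^{-1}-I$. Let $R$ bound the norm of $(b,M)$ on the superlevel set. Concavity and (A3) give $\delta\le R(-\dot\delta)^{1/2}$. Hence $\delta\le R^2/t$, and every fixed point is a maximizer.

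For a Gaussian target, $\mathcal L(X)=\log Z-\mathrm{KL}[\mathcal N(m,C)\|p]$, which gives the last claim. □

## Appendix C. Width of a Constrained Particle Cloud

The next lemma mixes the particles with samples from the target, in the spirit of Hartzoulaki's covering estimate (see [19]). It obtains uniformity through (A1), as in PAC-Bayesian arguments [20]. Playing an entropy bound against a random configuration goes back to Gluskin [21].

**Lemma A2.** *Let $\varphi$ be any potential.*

*(a) Every moderate $X\in\mathbb R^{D\times N}$ has $\lambda_1(X)\le KN^3$.*

*(b) Fix a set of $r\ge0$ exceptional row indices, and numbers $\theta,t>0$ and $0<u\le\frac12$. Let $S$ be a uniformly random subspace of $\mathbf 1^\perp$ of dimension $s\ge1$. With probability at least $1-e^{-t}-e^{-Ns}$, every moderate $X$ whose other rows are orthogonal to $S$ satisfies*
$$\sum_{k>r}\log\Big(1+\frac{\theta u^2}2\lambda_k(X)\Big)\le7\theta D+\frac2s\,(6uND+t).$$

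**Proof.** Change variables so that $p$ has mean zero and covariance $I$. Let $w\sim p$, and let $\nu_x$ be the law of $ux+(1-u)w$. The entropy of $\nu_x$ is $\mathbb E\varphi(w)+\log Z+D\log(1-u)$. By convexity of $\varphi$,
$$\mathrm{KL}[\nu_x\|p]\le-D\log(1-u)+u\big(\varphi(x)-\mathbb E\varphi(w)\big)\le u\big(2D+\varphi(x)-\varphi_0\big). \tag{A4}$$

(a) Take $u=\frac12$ and apply (A1) to $f(v)=c\langle v,x/|x|\rangle$. With (F3), this gives $|x|\le K(D+\varphi(x)-\varphi_0)$. Therefore $\operatorname{tr}C(X)\le N^{-1}(\sum_i|x_i|)^2\le KND^2$.

(b) Realize $S$ as the column span of $G\in\mathbb R^{N\times s}$, whose columns are independent standard Gaussian vectors in $\mathbf 1^\perp$. In the new variables the constraint reads $PXG=0$, for a fixed orthogonal projection $P$ of rank $D-r$. For $V\in\mathbb R^{D\times N}$ put
$$f(V)=\frac s2\log\det\big(I+\theta PC(V)P\big)-\frac\theta{2N}\|PVG\|_F^2 .$$
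For fixed $V$, the columns of $PVG$ are independent with law $\mathcal N(0,N\,PC(V)P)$. Hence $\mathbb E_Ge^{f(V)}=1$. By Markov's inequality and a $\chi^2$ tail bound, with the stated probability,
$$\mathbb E_{V\sim p^{\otimes N}}\,e^{f(V)}\le e^t\qquad\text{and}\qquad\|G\|_F^2\le6Ns .$$

Fix such a $G$, and then any moderate $X$ with $PXG=0$. Let $W\sim p^{\otimes N}$ and $V=uX+(1-u)W$. By (A4), the law of $V$ has divergence at most $6uND$ from $p^{\otimes N}$. Moreover $PVG=(1-u)PWG$, so $\mathbb E\|PVG\|_F^2\le D\|G\|_F^2\le6DNs$. Now (A1) gives
$$\mathbb E\log\det\big(I+\theta PC(V)P\big)\le6\theta D+\frac2s(6uND+t).$$

We have $\frac12u^2C(X)\preceq C(V)+C(W)$ and $\mathbb E\operatorname{tr}C(W)\le D$. For positive semidefinite $M$ and $M'$, we also have $\log\det(I+M+M')\le\log\det(I+M)+\operatorname{tr}M'$. Thus $\log\det(I+\frac12\theta u^2PC(X)P)$ obeys the claimed bound. By interlacing, the $k$th eigenvalue of $PC(X)P$ is at least $\lambda_{k+r}(X)$. □

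## Appendix D. Proof of Theorem 2: Fixed Points for Log-Concave Targets

Translate the target to have mean zero. This leaves $\mathcal T$ unchanged.

### Appendix D.1. The Particles Are Not Too Wide

For $X\in\mathcal T$, the first $D-s$ rows of $X$ are orthogonal to the last $s$ rows of $\Xi$. Those rows span a uniformly random $s$-dimensional subspace of $\mathbf 1^\perp$. For each integer $s$ with $\sqrt N\le s\le D/2$, apply Lemma A2(b) with
$$r=s,\qquad\theta=\frac sD,\qquad u=\frac{s^2}{2ND},\qquad t=s^2 .$$
The right side equals $15s$. The left side is at least $s\log(1+\frac12\theta u^2\lambda_{2s})$. Hence $\lambda_{2s}\le8e^{15}(N/s)^5$. The total failure probability is at most $\sum_{s\ge\sqrt N}2e^{-s^2}\le3e^{-N}$.

Given $k$, use this bound with $s=\lfloor k/2\rfloor$ if $s\ge\sqrt N$. Otherwise $k\le3\sqrt N$, and we use Lemma A2(a). It follows that every moderate $X\in\mathcal T$ satisfies
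$$\lambda_k(X)\le K(N/k)^6,\qquad\sum_k\log_+\lambda_k(X)\le KD+6\log\frac{N^D}{D!}\le KD\ell. \tag{A5}$$

### Appendix D.2. The Gradients Are Not Too Wide

Let $X_\star=m\mathbf 1^\top+L\Xi$ maximize (4). All terms of (4) are continuous at a parameter that places every particle in the interior of the domain of $\varphi$. The sum and chain rules for subdifferentials therefore apply. They give subgradients $g_i\in\partial\varphi(x_i)$ such that $Y=(g_1,\dots,g_N)$ and $B=Y\Xi^\top/N$ satisfy
$$Y\mathbf 1=0,\qquad B_{jl}=0\ \ (l<j),\qquad B_{jj}=1/L_{jj}. \tag{A6}$$

In particular, $\frac1N\sum_i\langle g_i,x_i\rangle=\operatorname{tr}(B^\top L)=D$. Fenchel's equality, the identity $\min\varphi^*=-\varphi(0)$ and (F1) give
$$\overline{\varphi^*}(Y)-\min\varphi^*=D-\bar\varphi(X_\star)+\varphi(0)\le2D .$$
So $Y$ is moderate for $\varphi^*$.

By (A6), the last $D-s$ rows of $Y$ are orthogonal to the first $s$ rows of $\Xi$, for every $s$. Lemma A2 is uniform over configurations, so the argument of Appendix D.1 applies to $Y$ and $\varphi^*$. Let $\Sigma_*$ be the covariance of the density proportional to $e^{-\varphi^*}$. Outside a second event of probability at most $3e^{-N}$,
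$$\log\det C(Y)\le\log\det\Sigma_*+KD\ell. \tag{A7}$$

### Appendix D.3. The Particles Are Not Too Narrow

The matrix $\Xi^\top\Xi/N$ is the projector onto a subspace of $\mathbf 1^\perp$, so $C(Y)\succeq BB^\top$. By (A6), $\det B=1/\det L$. Thus
$$\det C(X_\star)\,\det C(Y)\ge1 .$$
On the other hand, (F2) for both potentials and (F1) give
$$\tfrac12\log(\det\Sigma\,\det\Sigma_*)\le D\log2\pi+\varphi_0-\varphi(0)+KD\le KD .$$
Together with (A7), these yield $\sum_k\log\lambda_k(X_\star)\ge-KD\ell$. By Lemma A1 and (A2), $\mathcal L_{\mathcal T}\ge\log Z-KD\ell$.

Finally, let $X\in\mathcal T$ satisfy $\mathcal L(X)\ge\mathcal L_{\mathcal T}-D$. It is moderate, so (A2) gives $\sum_k\log\lambda_k(X)\ge-KD\ell$. With (A5), this implies $\sum_k|\log\lambda_k(X)|\le KD\ell$. A last application of (A2) bounds $|\mathcal L(X)-\log Z|$. □

## Appendix E. Proof of Theorem 3: Primal and Dual Bounds

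Translating the target adds a linear function to $\varphi^*$ and leaves $\mathrm U$ unchanged, so assume that $p$ has mean zero. Applying (1) to $\varphi^*$ and then (F1) gives $\log Z\le\mathrm U$.

For $N=D+1$, each $\xi_i$ is uniform on the sphere of radius $\sqrt D$. Let $z\sim\mathcal N(0,I)$ and $a=\mathbb E|z|/\sqrt D$. Then $a^2\ge D/(D+1)$, so $D\log a\ge-\frac12$. Jensen's inequality in the radial variable gives $\mathbb Ef(a\xi_i)\le\mathbb Ef(z)$ for convex $f$. Evaluating (4) at $(m,aL)$ for deterministic $(m,L)$ therefore gives $\mathbb E\mathcal L_{\mathcal T}\ge\mathrm{ELBO}-\frac12$.

Next write $Q=BB^\top$, with $B$ upper triangular and $B_{jj}>0$. For $X\in\mathcal T$, Fenchel's inequality gives
$$\bar\varphi(X)\ge a\sum_jB_{jj}L_{jj}-\frac1N\sum_i\varphi^*(aB\xi_i).$$
Since $\log L_{jj}-aB_{jj}L_{jj}\le-1-\log(aB_{jj})$, we obtain
$$\mathcal L_{\mathcal T}\le\frac D2\log\frac{2\pi}e-\frac12\log\det Q+\frac12+\frac1N\sum_i\varphi^*(aB\xi_i).$$
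Taking expectations and optimizing over $Q$ proves $\mathbb E\mathcal L_{\mathcal T}\le\mathrm U+\frac12$.

For the last claim, let $x\sim q$ and $y=C^{-1}(x-m)\sim\mathcal N(0,C^{-1})$. Strong convexity gives
$$\varphi^*(y)\le\langle y,x\rangle-\varphi(x)+\frac1{2\alpha}\big|C^{1/2}(y-\nabla\varphi(x))\big|^2 .$$
Take expectations, use $\mathbb E\langle y,x\rangle=D$, and choose $Q=C^{-1}$ in the definition of $\mathrm U$. □

## Appendix F. Proof of Theorem 4: The Unrestricted Free Energy

The difference $\mathcal L_{\mathcal A}-\log Z$ is unchanged by invertible affine changes of variables and by adding a constant to $\varphi$.

The standard tail bound for random projections [22] gives
$$\mathbb P(|\xi_i|^2\ge\beta D)\le e^{D(1-\beta+\log\beta)/2}\qquad(\beta>1).$$
Taking $\beta=16\ell$ and a union bound shows that $\max_i|\xi_i|^2\le16D\ell$, except with probability $e^{-3D}$. We work on this event.

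### Appendix F.1. Many Configurations Have Low Energy

Let $\gamma$ be the standard Gaussian measure and $\mathbb B$ the Euclidean unit ball. Let $\mathsf N(U,V)$ be the least number of translates of $V$ that cover $U$. We use Pisier's theorem [23] (see also [19]): for $1<\alpha<2$, every symmetric convex body has a linear image $\Omega_1$, with polar $\Omega_1^\circ$, such that for all $t\ge1$,
$$\mathsf N(\Omega_1,t\mathbb B),\ \ \mathsf N(\Omega_1^\circ,t\mathbb B),\ \ \mathsf N(\mathbb B,t\Omega_1)\ \le\ \exp\Big(\frac{KD}{(2-\alpha)\,t^\alpha}\Big). \tag{A8}$$

**Lemma A3.** *After an affine change of variables, $Ze^{\varphi_0}\le(K\ell^3)^D$, and there is a symmetric convex body $\Omega\subset\{\varphi\le\varphi_0+D\}$ with*
$$\gamma(r^2\Omega)\ge e^{-KD^2/(rN)}\qquad\text{for all }r\ge1.$$

**Proof.** Let $\Omega_0=\{\varphi\le\varphi_0+D\}$. By convexity, $\{\varphi\le\varphi_0+t\}$ has volume at most $\max(1,t/D)^D\operatorname{vol}\Omega_0$. Integrating against $e^{-t}dt$ gives $Ze^{\varphi_0}\le2\operatorname{vol}\Omega_0$.

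The volume of $\Omega_0\cap(2x-\Omega_0)$ averages to $2^{-D}\operatorname{vol}\Omega_0$ over $x\in\Omega_0$. So $\Omega_0$ contains a centrally symmetric body $\Omega_1$ of at least this volume. Choose coordinates in which $\Omega_1$ is centered and satisfies (A8) with $\alpha=2-1/\ell$. Taking $t=\ell$ gives $\operatorname{vol}\Omega_1\le(K\ell/\sqrt D)^D$.

Put $\rho=e^\ell=eN/D$, and let $h$ be the support function of $\Omega_1^\circ\cap\rho\mathbb B$. Apply Dudley's inequality [15], using (A8) at scales $t\ge1$ and the volumetric covering bound below that. Since $t^{-\alpha/2}\le\sqrt e/t$ on $[1,\rho]$,
$$\mathbb E_\gamma h\le K\sqrt{\ell D}\Big(1+\int_1^\rho t^{-\alpha/2}dt\Big)\le K\ell^{3/2}\sqrt D .$$
Set $b=K\ell^2\sqrt D$. Gaussian concentration for seminorms gives $\gamma(h>br)\le\rho^{-r}\le1/(r\rho)$.

By polarity, $\{h\le1\}\subset\Omega_1+\rho^{-1}\mathbb B$. By (A8), the ball $\rho^{-1}\mathbb B$ is covered by at most $e^{KD/(r\rho)}$ translates of $r\Omega_1$. Here we used $\ell\rho^{-\alpha}=e\ell\rho^{-2}\le e/\rho$. So $\{h\le br\}$ is covered by that many translates of $2br^2\Omega_1$. By Anderson's inequality, the centered translate has the largest Gaussian measure. Hence
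$$\gamma(2br^2\Omega_1)\ge\Big(1-\frac1{r\rho}\Big)e^{-KD/(r\rho)}\ge e^{-KD^2/(rN)} .$$
Dilate space by $2b$ and let $\Omega$ be the image of $\Omega_1$. □

Put $n=D(D+1)$ and $\sigma^{-2}=1+16D\ell$. Define
$$\mathcal M_r=\{(m,\Gamma)\in\mathbb R^n:\ m+\Gamma\xi_i\in r^2\Omega\ \text{ for all }i\}.$$
Under $\pi=\mathcal N(0,\sigma^2I_n)$, each $m+\Gamma\xi_i$ is a centered Gaussian with covariance $\sigma_i^2I$, where $\sigma_i\le1$. Royen's correlation inequality [24] states that the Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Therefore
$$\pi(\mathcal M_r)\ge e^{-KD^2/r}. \tag{A9}$$

### Appendix F.2. The Lower Bound

For $a=0,\dots,\lfloor\log_2D\rfloor$, draw $(m_a,\Gamma_a)$ independently from $\pi$ conditioned on $\mathcal M_{4^a}$. Put $w_a=32^{-a}/2$ and $(m,\Gamma)=\sum_aw_a(m_a,\Gamma_a)$. Since $\sum_aw_a16^a\le1$, this point lies in $\mathcal M_1$.

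Write $|\det\Gamma|=\prod_jd_j$. Here $d_j$ is the length of the projection of row $j$ onto the orthogonal complement of the earlier rows. Almost surely that complement has dimension $k=D-j+1$. Choose $a=a(j)$ with $2^{-a-1}D<k\le2^{-a}D$.

Condition on all $\Gamma_{a'}$ with $a'\ne a$ and on the first $j-1$ rows of $\Gamma_a$. Let $\kappa_{a,j}$ be the expected divergence of the conditional law of row $j$ of $\Gamma_a$ from $\mathcal N(0,\sigma^2I)$. The chain rule and (A9) give $\sum_j\kappa_{a,j}\le KD^24^{-a}$.

For $z\sim\mathcal N(0,I_k)$ and any fixed $v$, bounding the density gives $\mathbb P(|v+z|\le x\sqrt k)\le(\sqrt e\,x)^k$. Hence $\mathbb E(\sqrt k/|v+z|)^{k/2}\le K^k$. Applying (A1) to $f=\frac k2\log(w_a\sigma\sqrt k/d_j)$ yields
$$\mathbb E\log d_j\ge\log(w_a\sigma\sqrt k)-K-2\kappa_{a,j}/k .$$

Now sum over $j$. The terms $\log(\sigma\sqrt k)$ total at least $-\frac D2\log\ell-KD$. The remaining terms belonging to a given $a$ total at least $-K(a+1)2^{-a}D$. So some point of $\mathcal M_1$ has $\log|\det\Gamma|\ge-\frac D2\log\ell-KD$.

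The corresponding configuration has $\bar\varphi\le\varphi_0+D$. By Lemma A3,
$$\mathcal L_{\mathcal A}\ge\log Z-\tfrac72D\log\ell-KD .$$

### Appendix F.3. The Upper Bound for $N\le4D$

Let $s=N-D-1$, and let $X$ maximize $\mathcal L$ on $\mathcal A$. It is moderate by Lemma A1. If $s=0$, Lemma A2(a) gives $\sum_k\log\lambda_k\le KD\log N$.

If $s\ge1$, let $S$ be the orthogonal complement of the rows of $\Xi$ in $\mathbf 1^\perp$. All rows of $X$ are orthogonal to $S$. Lemma A2(b) with $r=0$, $\theta=1$, $u=s/2N$ and $t=3D$ gives
$$\sum_k\log\lambda_k\le19D+D\log(8N^2/s^2).$$
Here $s\ge(N-D)/2$. Since $\log\frac N{N-D}\ge\log\frac43$, the claim follows from (A2) in both cases.

### Appendix F.4. The Upper Bound for $N>4D$

Now $s=N-D-1\ge N/2$. Bounding the density of $\pi$ in (A9) and using Lemma A3 gives
$$\operatorname{vol}\mathcal M_1\ge\big(c\,\ell^{-4}D^{-1/2}\big)^n\,(Ze^{\varphi_0})^{D+1}. \tag{A10}$$
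Both sides scale alike under dilations, so we may normalize $\varphi_0=0$ and $Z=1$. For any probability density $p'$ on $\mathbb R^D$, define
$$J(p')=\int\prod_{i=1}^Np'(m+\Gamma\xi_i)\,|\det\Gamma|^s\,dm\,d\Gamma .$$

*Upper bound on $J(p)$.* Apply the linear Blaschke–Petkantschin formula ([25], Section 7.2) to the $D$ centered rows in $\mathbf 1^\perp$. It shows that $\mathbb E_\Xi J(p')$ equals a constant depending only on $(N,D)$, times $\int(p')^{\otimes N}=1$. So the expectation is the same for $p$ as for the standard Gaussian. For the latter, use
$$\sum_i|m+\Gamma\xi_i|^2=N(|m|^2+\|\Gamma\|_F^2),\qquad|\det\Gamma|\le e^{(\|\Gamma\|_F^2-D)/2}.$$
These give $\mathbb EJ(p)\le(2\pi e)^{-sD/2}(D+1)^{-n/2}$. By Markov's inequality, except with probability $e^{-3D}$,
$$\log J(p)\le3D-\frac{sD}2\log(2\pi e)-\frac n2\log D. \tag{A11}$$

*Lower bound on $J(p)$.* Let $X=m\mathbf 1^\top+\Gamma\Xi$ be a maximizer and put $\eta=(D/N)^2\le\frac1{16}$. For $(m',\Gamma')\in\mathcal M_1$ and $0\le u\le\eta$, consider the parameter $(1-u)(m,\Gamma)+u(m',\Gamma')$. Its average potential is at most $\bar\varphi(X)+\eta D$. Its determinant $H(u)$ is a polynomial in $u$ of degree at most $D$.

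We use the Remez inequality ([26], Section 5.1) in the following form. If $|H|\le M$ on a subset of $[0,\eta]$ of relative measure at least $1-\eta$, then
$$|H(0)|\le M\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^D<Me^{3\sqrt\eta D}.$$
Consequently $|H(u)|\ge e^{-3\sqrt\eta D}|\det\Gamma|$ on a set of $u$ of measure at least $\eta^2$. By Fubini's theorem, there is one $u\in[\eta^2/2,\eta]$ for which this inequality holds on a fraction at least $\eta/2$ of $\mathcal M_1$.

The resulting parameters fill a set of volume at least $(\eta^2/2)^n(\eta/2)\operatorname{vol}\mathcal M_1$. Restrict the integral $J(p)$ to this set. Using (A10), $\log(1/\eta)\le2\ell$ and $\eta ND+3\sqrt\eta Ds\le4D^2$, we obtain
$$\log J(p)\ge s\log|\det\Gamma|-N\bar\varphi(X)-\frac n2\log D-Kn\ell .$$

Comparison with (A11) gives $s\,\mathcal L(X)\le(D+1)\bar\varphi(X)+Kn\ell$. By Lemma A1, $\bar\varphi(X)\le4D$. Therefore
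$$\mathcal L_{\mathcal A}-\log Z\le K\frac{D^2\ell}N\le KD\,\ell\log\frac N{N-D}.$$
In either range of $N$, the total failure probability is at most $2e^{-3D}+e^{-D-2}\le e^{-D}$. □
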